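\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,braket}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\h}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
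\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\run}{\mathtt{run}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[Time-Bounded Reachability in Quantum CTMDPs]{Undecidability of Time-Bounded Reachability in Quantum Continuous-Time Markov Decision Processes, with an Application to Time-Optimal Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{model checking, Markov decision processes, undecidability, quantum control}

\begin{abstract}
Continuous stochastic logic is decidable over quantum continuous-time Markov chains. We show that decidability is lost once a scheduler may choose between two actions. There is a fixed quantum continuous-time Markov decision process, with two classical states, two actions and one jump operator, for which it is undecidable whether the least probability of an error within one time unit, from a given initial state, is zero. The least probability can still be approximated to any precision, but in another process of the same shape no optimal scheduler is computable.

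The construction extends to closed systems. There are a fixed controllable Hamiltonian $\HH_0+u(t)\HH_1$ and a fixed target state for which no algorithm approximates, within any constant factor, the minimal time of perfect transfer from a given initial state. This holds for bounded and for unbounded controls. Throughout, the data are exactly given algebraic numbers, and the dimension is a large constant.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

A quantum device evolves in continuous time under fields that are chosen from outside. Verifying it means reasoning about all the ways in which those fields may be chosen, usually up to a deadline. For devices without such a choice, Xu, Mei, Guan, Deng and Yu~\cite{XMG+25} studied the quantum continuous-time Markov chain (quantum CTMC), which couples a finite classical subsystem to a quantum one. They proved that continuous stochastic logic (CSL), without nested probability operators, is decidable over this model. They then proposed to check quantum continuous-time Markov decision processes (quantum CTMDPs), and observed that the classical method of optimizing the action locally does not carry over.

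In a quantum CTMDP the instantaneous description (ID) $\rho(t)$ obeys a Lindblad equation
\begin{equation}\label{eq:intro}
\frac{d\rho(t)}{dt}=\cL_{\sigma(t)}(\rho(t)),
\end{equation}
whose generator is selected by a scheduler $\sigma$. The basic query is \emph{time-bounded reachability}, which compares the optimal probability of entering a given classical state by time $T$ with a threshold. There are good reasons to expect it to be decidable. The equation is linear, the horizon is finite, and there are no guards or resets. For classical CTMDPs the query is decidable under Schanuel's conjecture~\cite{MSS20}, and for the threshold zero it is a question about the transition graph.

We prove that the quantum query is undecidable, even for the threshold zero. In the hard instance the two actions differ only in their Hamiltonians, and the classical subsystem jumps at most once. The query then asks whether one bounded control field can keep a quantum state orthogonal to a fixed vector for one unit of time. Dissipation plays so small a role that it can be removed altogether. This yields our second main result, on time-optimal quantum control: the minimal time needed to transfer one state perfectly to another, in a fixed controllable closed system with one control field, cannot be approximated within any constant factor.

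The difficulty is that a single scalar control must carry an infinite computation, while unitary dynamics offers no way to test or copy a register. We encode a counter machine in the derivatives of one piecewise polynomial function. A \textbf{general position} argument shows that a single algebraic differential equation forces the pieces to be glued as the machine prescribes. A \textbf{change of time} fits the whole computation into a bounded interval, and a \textbf{tensor power} turns the differential equation into orthogonality to one vector. For closed systems we replace the jump by an \textbf{alarm qubit}, whose rotation cannot be undone within one unit of time.

\subsection{Related Work}\leavevmode

\para{Checking on CTMDP}
Aziz \textit{et al.}~\cite{ASSB96} introduced CSL and decided it over classical CTMCs. For classical CTMDPs with a deadline, some optimal scheduler is deterministic and switches finitely often~\cite{Mil68,RS11}. Majumdar \textit{et al.}~\cite{MSS20} derived their conditional decision procedure from this structure. Corollary~\ref{cor:scheduler} shows that in the quantum case the optimal schedulers need not even be computable.

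\para{Checking on quantum Markov models}
Decision procedures for quantum CTMCs are given in~\cite{XMGY21,XMG+25}. In discrete time, several reachability problems for quantum decision processes are undecidable~\cite{BBA14,YY18}, as is the occurrence problem for sequences of measurement outcomes~\cite{EMG12}. Those results quantify over an unbounded number of steps, and the problems become decidable once the number of steps is given. In our setting both the time and the number of jumps are bounded by one.

\para{Quantum control}
Controllability is decided by a Lie algebra computation~\cite{JS72}. Minimal times are known for systems with much symmetry~\cite{KBG01}, and there are general estimates~\cite{AC06,JLB23} and certified lower bounds from semidefinite programming~\cite{NB26}. The minimal time can be discontinuous in the data~\cite{Cha26}, but this does not by itself prevent computing it from exact algebraic input. The closest negative result is due to Bondar and Pechen~\cite{BP20}. It concerns digitized control, in which operations from a finite set are applied in a sequence of unbounded length. We know of no earlier undecidability result for $\HH_0+u(t)\HH_1$ on a bounded time interval.

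\para{Computation in continuous time}
Running infinitely many shrinking steps in finite time is a familiar device for hybrid systems~\cite{AM98}. Brihaye \textit{et al.}~\cite{BDG+11} used it to prove undecidability of time-bounded reachability for hybrid automata, which have guards built in. We also borrow from that literature the encoding of counters by exponents~\cite{HKPV98}. For switched linear systems without guards, Shevchenko \textit{et al.}~\cite{SLL26} recently proved that uniform stability, an infinite-horizon property, is undecidable. Undecidable problems about algebraic differential equations appear in~\cite{DL89,GBC08}. Gluing pieces into a solution of one such equation goes back to Rubel~\cite{Rub81}. His equation admits as many solutions as possible, whereas ours must admit only the intended ones. The dimension count that ensures this is in the style of the embedding theorems of Whitney and Takens~\cite{Tak81}.

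\para{Contribution}
Our results are the following. In all of them the input is given by algebraic numbers.
\begin{enumerate}
\item Deciding whether the least time-bounded reachability probability is zero is $\Pi^0_1$-complete. This holds for a fixed quantum CTMDP with two classical states, two actions and one jump operator, with the initial state as input (Theorem~\ref{thm:main}).
\item Optimal probabilities can be approximated to any precision, and it is decidable whether a scheduler with finitely many switches achieves probability exactly zero (Lemma~\ref{lem:approx} and Proposition~\ref{prop:dec}). Yet there is an instance with no computable optimal scheduler (Corollary~\ref{cor:scheduler}).
\item For a fixed controllable closed system with one control field, a fixed target, and any $0<\varepsilon<1$, no algorithm distinguishes initial states whose minimal time of perfect transfer is at most $\varepsilon$ from those where it is at least $1$ (Theorem~\ref{thm:time}).
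\end{enumerate}

\para{Organization}
Section~\ref{S2} collects the facts we use. Section~\ref{S3} defines quantum CTMDPs and shows what can be computed about them. Section~\ref{S4} proves undecidability, and Section~\ref{S5} treats closed systems. We conclude in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

\subsection{Quantum Control}
All Hilbert spaces are finite-dimensional. We use Dirac notation, but omit the ket around a named vector when it stands alone. A \emph{control} is a locally integrable real function $u$ of time. Given Hermitian operators $\HH_0,\HH_1$ and an initial unit vector, $\psi_u$ denotes the solution of
\begin{equation}\label{eq:schr}
\psi'=-\imath(\HH_0+u(t)\HH_1)\psi .
\end{equation}
Suppose that $\HH(t)$ is Hermitian, $\psi'=-\imath\HH(t)\psi$, $\chi'=-\imath\HH(t)\chi+w(t)$ and $\chi(0)=\psi(0)$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
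\|\chi(t)-\psi(t)\|\le\int_0^t\|w\| .
\end{equation}
The pair $(\HH_0,\HH_1)$ on $\CC^N$ is \emph{controllable} if the real Lie algebra generated by $\imath\HH_0$ and $\imath\HH_1$ contains $\mathfrak{su}(N)$. In that case every state can be steered to every other, up to a phase, in finite time and with $|u|\le1$~\cite{JS72}.

\subsection{Counter Machines}
A \emph{machine} has two counters $c_1,c_2\in\mathbb{N}$ and finitely many instructions, one of which is initial. Each instruction has one of these forms:
\begin{itemize}
\item increment $c_i$ and go to $p'$;
\item if $c_i=0$ go to $p'$, and otherwise decrement $c_i$ and go to $p''$;
\item go to $p'$ or to $p''$, nondeterministically;
\item halt.
\end{itemize}
The machine \emph{diverges on} $k$ if it has an infinite computation from $(c_1,c_2)=(k,0)$. A set is in $\Pi^0_1$ if its complement is computably enumerable. We use two particular machines.
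\begin{itemize}
\item There is a deterministic machine $\fM_{\mathrm{U}}$ such that the set of $k$ on which it diverges is $\Pi^0_1$-complete~\cite{Min67}.
\item There is a machine $\fM_{\mathrm{K}}$ that diverges on $0$, although no infinite computation from $0$ has a computable sequence of instructions. It guesses, bit by bit, a path through an infinite computable binary tree with no computable infinite path (a Kleene tree~\cite{Soa16}), and halts if it leaves the tree.
\end{itemize}

\subsection{Algebraic Geometry}
We need three standard facts over $\CC$~\cite{Mum76}. The image of a constructible set under a polynomial map is constructible, and its dimension is no larger. A constructible set that is closed in the Euclidean topology is algebraic. A morphism from $\CC$ to a projective variety has a limit at infinity. We also use the following form of the dimension count.

\begin{lem}\label{lem:count}
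Let $W$ be a constructible set of dimension less than $l$. Let $F\colon W\times\CC^p\to\CC^l$ be a polynomial map such that $F(w,\cdot)$ is affine and onto for every $w\in W$. Then the points $q$ with $F(w,q)=0$ for some $w\in W$ lie in a proper algebraic subset of $\CC^p$.
\end{lem}
\begin{proof}
The zero set of $F$ has fibres of dimension $p-l$ over $W$. So it has dimension less than $p$, and the same holds for its projection to $\CC^p$.
\end{proof}

\section{Quantum Continuous-Time Markov Decision Process}\label{S3}

In this section we add actions to the model of~\cite{XMG+25} and record the questions that remain tractable.

\begin{defi}
A labelled \emph{quantum CTMDP} over a Hilbert space $\h$ is a tuple $(S,\Act,Q,L)$, in which
\begin{itemize}
\item $S$ and $\Act$ are finite sets of classical states and of actions;
\item $Q$ assigns to each pair $(s,a)\in S\times\Act$ a Hermitian operator $\HH_{s,a}$ on $\h$, and finitely many \emph{jump operators} of the form $\op{s'}{s}\otimes\LL$, where $s'\ne s$ and $\LL$ acts on $\h$;
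\item $L$ labels each classical state with a set of atomic propositions.
\end{itemize}
The pair $(s,a)$, with jump operators $\LL_j$, contributes the generator
\[
\cL_{s,a}(\rho)=-\imath\big[\op{s}{s}\otimes\HH_{s,a},\rho\big]+\sum_j\Big(\LL_j\rho\LL_j^\dag-\tfrac12\{\LL_j^\dag\LL_j,\rho\}\Big).
\]
An ID is a density operator of the form $\sum_s\op{s}{s}\otimes\rho_s$. The operators in $Q$ and the initial ID have algebraic entries.
\end{defi}

With a single action this is a quantum CTMC.

\begin{defi}
A \emph{scheduler} $\sigma$ is a family of measurable functions $\sigma_{s,a}(t)\ge0$ with $\sum_a\sigma_{s,a}(t)=1$. It drives the ID by Eq.~\eqref{eq:intro}, with $\cL_{\sigma(t)}=\sum_{s,a}\sigma_{s,a}(t)\cL_{s,a}$. Its \emph{occupation functions} are $t\mapsto\int_0^t\sigma_{s,a}$. The scheduler is
\begin{itemize}
\item \emph{deterministic} if all its values are $0$ or $1$;
\item \emph{finite} if it is piecewise constant with finitely many pieces;
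\item \emph{computable} if its occupation functions are computable real functions.
\end{itemize}
\end{defi}

These are the timed positional schedulers of~\cite{Mil68,MSS20}, with randomization allowed. Our hard instances have no history before their only jump, so letting the scheduler depend on the classical history would change nothing there.

Let $\Phi$ be a Boolean combination of atomic propositions, and let $T>0$ be rational. We write $\Diamond^{\le T}\Phi$ for the CSL path formula $\mathtt{true}\ \mathrm{U}^{(0,T]}\,\Phi$. Following~\cite{XMG+25}, we obtain its probability by deleting the generators $\cL_{s,a}$ with $s\models\Phi$ and putting
\[
\Prob^\sigma(\Diamond^{\le T}\Phi)=\tr(\PP_\Phi\,\rho(T)),\qquad \PP_\Phi=\sum_{s\models\Phi}\op{s}{s}\otimes\id .
\]
This is nondecreasing in $T$. Its infimum and supremum over all schedulers are denoted by $\Prob^{\min}$ and $\Prob^{\max}$. The model satisfies the CSL formula $\mathcal{P}_{>c}(\Diamond^{\le T}\Phi)$ if $\Prob^\sigma>c$ for every $\sigma$.

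The next lemma is the usual relaxation argument of optimal control. We include the proof because we need it to be effective.

\begin{lem}\label{lem:approx}
The values $\Prob^{\min}(\Diamond^{\le T}\Phi)$ and $\Prob^{\max}(\Diamond^{\le T}\Phi)$ are attained. They equal the infimum and the supremum over deterministic finite schedulers, and they can be computed to any given precision.
\end{lem}
\begin{proof}
Let $\M_{s,a}$ be the matrices of the remaining generators, and put $\mu=\sum\|\M_{s,a}\|$. Take two schedulers whose occupation functions differ by at most $\eta$ on $[0,T]$. Let $\M(t),\tilde\M(t)$ be their generators and $X,\tilde X$ their propagators. The matrix $C(t)=\int_0^t(\M-\tilde\M)$ has norm at most $\mu\eta$. Variation of constants and integration by parts give
\[
X(t,0)-\tilde X(t,0)=C(t)\tilde X(t,0)+\int_0^tX(t,v)\,\big(\M C-C\tilde\M\big)(v)\,\tilde X(v,0)\,dv .
\]
Hence, for $t\le T$,
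\begin{equation}\label{eq:relax}
\|X(t,0)-\tilde X(t,0)\|\le\mu\eta\,(1+2\mu T)\,\e^{\mu T}.
\end{equation}
The tuples of occupation functions form a compact set under uniform convergence, so the extrema are attained.

Now cut $[0,T]$ into $N$ equal blocks, each made of $N$ equal cells. Given $\sigma$ and $s$, distribute the cells of each block among the actions in proportion to their occupation of that block, with every count off by less than one. This gives a deterministic scheduler that is constant on cells, with $\eta\le2T/N$. There are finitely many such schedulers, so Eq.~\eqref{eq:relax} proves the remaining claims.
\end{proof}

\begin{prop}\label{prop:dec}
For a quantum CTMDP, an initial ID and a formula $\Diamond^{\le T}\Phi$, it is decidable whether $\Prob^{\max}=0$. It is also decidable whether some finite scheduler has $\Prob^\sigma=0$.
\end{prop}
\begin{proof}
Put $\ell(\rho)=\tr(\PP_\Phi\rho)$. For $\alpha\colon S\to\Act$ put $\M_\alpha=\sum_s\M_{s,\alpha(s)}$. Every scheduler uses convex combinations of these matrices. So $\Prob^{\max}=0$ if $\ell$ vanishes on the least subspace that contains $\rho(0)$ and is invariant under all $\M_\alpha$. Conversely, if $\Prob^{\max}=0$, then
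\[
\ell\big(\e^{t_1\M_{\alpha_1}}\cdots\e^{t_j\M_{\alpha_j}}\rho(0)\big)=0
\]
for all small $t_i\ge0$, and differentiating shows that $\ell$ vanishes on that subspace. The subspace is computed by linear algebra.

Suppose a finite scheduler has probability zero, and let $\M$ be the generator on its first piece. The analytic function $\ell(\e^{t\M}\rho(0))$ vanishes on an interval, hence everywhere. So it suffices to look for a constant scheduler. By the Cayley--Hamilton theorem, this amounts to finitely many equations $\ell(\M^j\rho(0))=0$. They are polynomial in the weights $\sigma_{s,a}$, and their solvability is decidable by Tarski's theorem.
\end{proof}

For a classical CTMDP, the second question in Proposition~\ref{prop:dec} is the same as asking whether $\Prob^{\min}=0$. A qutrit already separates the two.

\begin{exa}\label{ex1}
Let $\HH_0,\HH_1$ be Hermitian operators on $\h$ and $g$ a unit vector. We define a quantum CTMDP $\mathfrak{Q}(\HH_0,\HH_1,g)$ as follows. Its classical states are $\run$ and $\err$, each labelled by its own name, and $\err$ is absorbing. Its actions are $+$ and $-$, with $\HH_{\run,\pm}=\HH_0\pm\HH_1$. Both actions have the single jump operator $\op{\err}{\run}\otimes\op{g}{g}$.

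A scheduler amounts to a control $u=\sigma_{\run,+}-\sigma_{\run,-}$ with $|u|\le1$. From the initial ID $\op{\run}{\run}\otimes\op{\psi}{\psi}$ we get $\rho_\run=\op{\chi}{\chi}$, where $\chi(0)=\psi$ and
\begin{equation}\label{eq:nojump}
\chi'=-\imath(\HH_0+u\HH_1)\chi-\tfrac12\ip{g}{\chi}\,g,\qquad
\Prob^\sigma(\Diamond^{\le T}\err)=\int_0^T|\ip{g}{\chi}|^2 .
\end{equation}

Take $\h=\CC^3$, $g=\ket0$, $\psi=\ket2$, and
\[
\HH_0=\imath\big(\op01-\op10+\op12-\op21\big),\qquad \HH_1=\imath\big(\op20-\op02\big).
\]
The probability vanishes exactly when $\ip{0}{\chi}\equiv0$ on $[0,T]$. That is equivalent to $\chi=\sin t\ket1+\cos t\ket2$ and $u=\tan t$. By Lemma~\ref{lem:approx}, $\Prob^{\min}=0$ if and only if $T\le\pi/4$. Thus the answer depends on the deadline, and no finite scheduler attains the value zero. \qed
\end{exa}

\section{Checking Time-Bounded Reachability}\label{S4}

We now show that the models $\mathfrak{Q}(\HH_0,\HH_1,g)$ can simulate any machine. The machine is turned first into a system of linear rules, then into one differential equation, and finally into a pair of Hamiltonians.

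\subsection{From Machines to Linear Rules}
A \emph{rule system} of dimension $\kappa$ is a finite set of rules $e=(G_e,A_e)$. Here $G_e\subseteq\CC^\kappa$ is a subspace, $A_e\colon G_e\to\CC^\kappa$ is an injective linear map, and both are defined over $\QQ$. A \emph{run} is an infinite sequence $x_0,x_1,\ldots$ of real vectors, together with rules $e_j$, such that $x_j\in G_{e_j}$ and $x_{j+1}=A_{e_j}x_j$.

A subspace can express that a counter is zero, but not that it is positive. We enforce positivity through the growth of the run.

\begin{lem}\label{lem:rules}
For every machine there is a number $\kappa\ge1$ with the following property. For every rational $\gamma\in(0,1)$ there are a rule system of dimension $\kappa$ and a computable sequence of nonzero vectors $x^k\in\QQ^\kappa$ such that:
\begin{enumerate}
\item if the machine diverges on $k$, then some run from $x^k$ has $\|x_j\|_\infty=\gamma^j$ for all $j$;
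\item every bounded run from $x^k$ determines an infinite computation on $k$, whose instructions can be read off from the supports of the vectors $x_j$.
\end{enumerate}
\end{lem}
\begin{proof}
We add a third counter $c_3$, initially zero, and let all counters range over $\mathbb{Z}$. The \emph{locations} are the instructions, together with two new locations $p^\flat,p^\sharp$ for each test instruction $p$. Each location has its own block of four coordinates, and this defines $\kappa$.

Put $\Lambda=2/\gamma$. A configuration is encoded by any vector that equals
\[
w\cdot(1,\Lambda^{-c_1},\Lambda^{-c_2},\Lambda^{-c_3}),\qquad w>0,
\]
on the block of its location and vanishes elsewhere. The vector $x^k$ encodes the initial configuration with $w=1$.

A rule from one location to another requires the vector to be supported on the first block. It may also require $c_i=0$, which is the equality of two coordinates. It moves the block to the second location and multiplies it by $\gamma$. To increment or decrement $c_i$, it further multiplies the corresponding coordinate by $\Lambda^{-1}$ or $\Lambda$.

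Increments and nondeterministic jumps translate directly, and a halt instruction has no rule. A test of $c_i$ at $p$ has six rules:
\begin{itemize}
\item at $p$, require $c_i=0$ and go to $p'$; or decrement $c_i$ and go to $p^\flat$;
\item at $p^\flat$, decrement $c_i$, increment $c_3$ and stay; or require $c_i=0$ and go to $p^\sharp$;
\item at $p^\sharp$, decrement $c_3$, increment $c_i$ and stay; or require $c_3=0$ and go to $p''$.
\end{itemize}

An infinite computation gives a run in which all counters stay nonnegative. Its norm at step $j$ is $w=\gamma^j$, which proves~(1).

A run that stays forever at some $p^\flat$ or $p^\sharp$ doubles a nonzero coordinate at each step, so a bounded run leaves these locations. It can leave $p^\flat$ only if $c_i\ge0$ on entry, that is, only if $c_i$ was positive at $p$. On reaching $p''$ it has decreased $c_i$ by exactly one and restored $c_3=0$. This proves~(2).
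\end{proof}

\subsection{From Linear Rules to One Differential Equation}
Fix a rule system of dimension $\kappa$, and put $n=4\kappa+2$. The \emph{jet} of a function $y$ at $\theta$ is
\[
J_\theta y=\big(y(\theta),y'(\theta),\ldots,y^{(n-1)}(\theta)\big)\in\CC^n ,
\]
with positions numbered from $0$ to $n-1$. Let $E\colon\CC^\kappa\to\CC^n$ place the coordinates of a vector at the positions $\kappa,\kappa+2,\ldots,3\kappa-2$, and zeros elsewhere. Define
\[
\cC=\{\xi:\xi_j=0\text{ for all }j\ge\kappa\},\qquad \cB=\{\xi:\xi_j=0\text{ for all }j\ge3\kappa\}.
\]
The subspaces $E(\CC^\kappa)$ and $\cC$ lie in $\cB$ and meet only in $0$.

For a rule $e$ and $x\in G_e$, let $h_{e,x}$ be the Hermite interpolation polynomial of degree at most $2n+1$ with
\[
J_0h_{e,x}=Ex,\qquad J_1h_{e,x}=EA_ex,\qquad h_{e,x}^{(n)}(0)=h_{e,x}^{(n)}(1)=0 .
\]
Given linear maps $q_e$ from $G_e$ to the polynomials of degree less than $2n$, we define the \emph{pieces}
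\begin{equation}\label{eq:piece}
y_{e,x}=h_{e,x}+\omega\cdot q_e(x),\qquad \omega(\theta)=\theta^{n+1}(1-\theta)^{n+1}.
\end{equation}
They depend linearly on $x$ and satisfy the same conditions at $0$ and $1$ as $h_{e,x}$. A triple $(e,\theta,x)$ is \emph{regular} if $\theta\in\CC\setminus\{0,1\}$ and $x\in G_e\setminus\{0\}$.

\begin{lem}\label{lem:generic}
The maps $q_e$ can be chosen over $\QQ$ so that:
\begin{enumerate}
\item[(G1)] distinct regular triples have distinct jets $J_\theta y_{e,x}$;
\item[(G2)] $J_\theta y_{e,x}\notin\cB$ for every regular triple;
\item[(G3)] for every regular triple and every nonzero $(c,v)\in\CC\times G_e$, the first $n-1$ entries of $J_\theta(c\,y_{e,x}'+y_{e,v})$ are not all zero.
\end{enumerate}
\end{lem}
\begin{proof}
We apply Lemma~\ref{lem:count} to the parameter $q=(q_e)_e$. Each violation is a system of equations that is affine in $q$. To check surjectivity we add to one $q_e$ a map $x\mapsto\ell(x)p$, where $\ell$ is a linear functional and $\deg p<2n$. Since $\omega$ vanishes only at $0$ and $1$, the jets of $\omega p$ at any two other distinct points can be prescribed freely.

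A violation of (G1) by triples $(e,\theta,x)\ne(\tilde e,\tilde\theta,\tilde x)$ consists of $n$ equations, and the pairs of triples form a family of dimension at most $2\kappa+2<n$. We check surjectivity in three cases.
\begin{itemize}
\item If $e\ne\tilde e$, vary $q_e$ with $\ell(x)=1$.
\item If $e=\tilde e$ and $\theta\ne\tilde\theta$, do the same while keeping $J_{\tilde\theta}(\omega p)=0$.
\item If $e=\tilde e$ and $\theta=\tilde\theta$, take $\ell(x-\tilde x)=1$.
\end{itemize}
In each case the difference of the two jets changes by $J_\theta(\omega p)$, which is arbitrary.

A violation of (G2) consists of $n-3\kappa=\kappa+2$ equations, over a family of dimension at most $\kappa+1$. Surjectivity follows by taking $\ell(x)=1$.

A violation of (G3) consists of $n-1$ equations, over a family of dimension at most $2\kappa+2<n-1$. Choose $\ell$ so that $(\alpha,\beta)=(c\,\ell(x),\ell(v))$ is nonzero. The entries change by $\alpha\zeta_{j+1}+\beta\zeta_j$ for $0\le j\le n-2$, where $\zeta=J_\theta(\omega p)$ is arbitrary. This linear map of $\zeta$ is onto.

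So the bad parameters lie in finitely many proper algebraic subsets. Rational points are Zariski dense, and hence some rational $q$ avoids them all.
\end{proof}

Fix such a choice, and define the cone
\[
\Sigma=\cC\ \cup\ \bigcup_e\{J_\theta y_{e,x}:\theta\in\CC,\ x\in G_e\}.
\]
By (G2), the set $\Sigma\setminus\cB$ consists exactly of the jets of regular triples, and
\begin{equation}\label{eq:junction}
\Sigma\cap\cB\subseteq E(\CC^\kappa)\cup\cC .
\end{equation}

\begin{lem}\label{lem:variety}
There is a nonzero homogeneous polynomial $f$ with rational coefficients whose real zero set is $\Sigma\cap\RR^n$. Moreover, the regular triple of a point of $\Sigma\setminus\cB$ is a locally Lipschitz function of that point, with $e$ locally constant.
\end{lem}
\begin{proof}
We first claim that if $J_{\theta_i}y_{e,x_i}\to\xi\notin\cC$, then the sequence $(\theta_i,x_i)$ has a convergent subsequence.

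Suppose that $\theta_i\to\infty$ along a subsequence. The space $V=\{y_{e,x}:x\in G_e\}$ has dimension at most $\kappa$. Its translates $V_\theta=\{y(\theta+\cdot):y\in V\}$ define a morphism from $\CC$ to a Grassmannian of polynomials of bounded degree, so they have a limit $V_\infty$. This limit is invariant under translations, hence under differentiation. It therefore consists of polynomials of degree less than $\kappa$, on which $J_0$ is injective.

Put $p_i=y_{e,x_i}(\theta_i+\cdot)\in V_{\theta_i}$, so that $J_0p_i\to\xi$. The $p_i$ are bounded, since otherwise a limit point of $p_i/\|p_i\|$ would be a nonzero element of $V_\infty$ with zero jet. So they have a limit point in $V_\infty$, and $\xi\in\cC$. This is a contradiction.

We may thus assume that $\theta_i\to\theta$. The map $x\mapsto J_\theta y_{e,x}$ is injective, by (G2) if $\theta\notin\{0,1\}$, and by the injectivity of $E$ and $A_e$ otherwise. Hence the $x_i$ are bounded, and the claim follows.

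The claim shows that $\Sigma$ is closed. It is also constructible, so it is algebraic, of dimension at most $\kappa+1<n$. It is a cone parametrized by maps with rational coefficients, so its ideal has homogeneous rational generators. Multiply their squares by powers of $\sum_j\xi_j^2$ to make the degrees equal, and let $f$ be the sum.

By the claim and (G1), the map from regular triples onto $\Sigma\setminus\cB$ has a continuous inverse. Its differential sends $(c,v)$ to $J_\theta(c\,y_{e,x}'+y_{e,v})$, and is injective by (G3). So the map is an embedding, and its inverse is locally Lipschitz.
\end{proof}

A \emph{solution} is a function $Y\colon[0,\infty)\to\RR$ of class $C^{n-1}$ whose jet is locally Lipschitz and which satisfies
\begin{equation}\label{eq:ade}
f\big(Y(\tau),Y'(\tau),\ldots,Y^{(n-1)}(\tau)\big)=0\qquad\text{for all }\tau\ge0 .
\end{equation}
The next lemma is the heart of the reduction.

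\begin{lem}\label{lem:solutions}\leavevmode
\begin{enumerate}
\item For every run, the formula $Y(j+\theta)=y_{e_j,x_j}(\theta)$, with $0\le\theta\le1$, defines a solution of class $C^n$. On $(j,j+1)$ it satisfies $|Y^{(i)}|\le C\|x_j\|_\infty$ for $i\le n+1$, where $C$ does not depend on the run.
\item Every bounded solution with $J_0Y=Ex_0$ and $x_0\ne0$ arises in this way from a bounded run starting at $x_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) holds because consecutive pieces agree to order $n$ and there are finitely many rules.

For (2), call a time $\tau$ \emph{regular} if $J_\tau Y\notin\cB$. The regular times form an open subset of $(0,\infty)$. Let $I$ be one of its components. By Lemma~\ref{lem:variety}, on $I$ we have
\[
J_\tau Y=J_{\theta(\tau)}y_{e,x(\tau)}
\]
for a fixed rule $e$ and locally Lipschitz functions $\theta$ and $x$. Each of the first $n-1$ entries of $J_\tau Y$ has the next entry as its derivative. Differentiating the identity therefore shows that, almost everywhere, the first $n-1$ entries of
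\[
J_\theta\big((\dot\theta-1)\,y_{e,x}'+y_{e,\dot x}\big)
\]
vanish. By (G3), $\dot\theta=1$ and $\dot x=0$.

The left endpoint of $I$ is not regular. By continuity and (G2), the value of $\theta$ there is $0$ or $1$. The same applies to the right endpoint, if it is finite. If $\theta$ starts at $1$, then $I$ is unbounded and $Y$ is a nonconstant polynomial on $I$, contrary to boundedness. So $\theta$ starts at $0$, the component has length one, and $Y$ traverses exactly one piece on it.

Now suppose that $J_jY=Ex_j$ with $x_j\ne0$. We show that a component starts at $j$. If none does, then some interval $[j,j+\eta]$ contains no regular time, since the components are disjoint and have length one. For small $\eta$ the jet stays outside $\cC$, so by Eq.~\eqref{eq:junction} it lies in $E(\CC^\kappa)$ throughout that interval. The derivatives of orders $\kappa-1,\kappa+1,\ldots,3\kappa-3$ then vanish on the interval. Hence so do those of orders $\kappa,\kappa+2,\ldots,3\kappa-2$, which contradicts $x_j\ne0$.

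Thus $Y(j+\theta)=y_{e_j,x_j}(\theta)$ on $[0,1]$ for some rule with $x_j\in G_{e_j}$. Then $J_{j+1}Y=Ex_{j+1}$, where $x_{j+1}=A_{e_j}x_j\ne0$. Induction produces a run. The run is bounded because each of the finitely many linear maps $x\mapsto y_{e,x}|_{[0,1]}$ is injective.
\end{proof}

\subsection{From the Differential Equation to Hamiltonians}
We call $r_0\in(0,1)$ \emph{admissible} if $\cos r_0$ and $\sin r_0$ are rational. The numbers $2\arctan(1/N)$ with integer $N\ge2$ are admissible, so $r_0$ can be arbitrarily small.

\begin{prop}\label{prop:dark}
For every machine there are Hermitian matrices $\HH_0,\HH_1$ and unit vectors $g,\varphi$ with
\begin{equation}\label{eq:rest}
\bra{g}\e^{-\imath\HH_0t}\ket{\varphi}=0\qquad\text{for all }t,
\end{equation}
such that the following holds. For every admissible $r_0$ there is a computable sequence of algebraic unit vectors $\psi^k$ for which the solutions $\psi_u$ of Eq.~\eqref{eq:schr} starting at $\psi^k$ satisfy:
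\begin{enumerate}
\item if the machine diverges on $k$, then some control with $|u|\le1$ gives $\ip{g}{\psi_u(t)}=0$ for all $t\ge0$, and $\psi_u(r_0)=\varphi$;
\item otherwise $\inf_u\int_0^1|\ip{g}{\psi_u}|^2>0$, where $u$ ranges over all controls, bounded or not;
\item for every $k$, the function $\bra{g}\e^{-\imath\HH_0t}\ket{\psi^k}$ is not identically zero.
\end{enumerate}
The matrices $\HH_0$ and $\HH_1$ have entries in $\QQ(\imath)$. The vectors $g$, $\varphi$ and $\psi^k$ are normalizations of vectors over $\QQ(\imath)$.
\end{prop}
\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:rules}, and put $n=4\kappa+2$ and $\gamma=3^{-(n+1)}$. Let $f$ be the polynomial of Lemma~\ref{lem:variety} for the resulting rule system, and let $m$ be its degree.

\smallskip\noindent\emph{A chain with one tunable link.}
For $z=(z_0,\ldots,z_{n+1})\in\RR^{n+2}$, with the convention $z_{-1}=0$, consider
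\begin{equation}\label{eq:chain}
z_j'=z_{j+1}-z_{j-1}\quad(0\le j<n),\qquad z_n'=u\,z_{n+1}-z_{n-1},\qquad z_{n+1}'=-u\,z_n .
\end{equation}
This has the form $z'=(R_0+uR_1)z$ with skew-symmetric integer matrices $R_0,R_1$. So $\|z\|$ is constant.

Write $r=r_0-t$, and introduce the time variable
\[
\tau=\log\frac{\tan(r_0/2)}{\tan(r/2)},\qquad\text{so that}\qquad\frac{d}{d\tau}=\sin r\,\frac{d}{dt}.
\]
It maps $[0,r_0)$ onto $[0,\infty)$. Put $Y(\tau)=z_0(t)$. By induction on $j$, using only the equations for $z_0',\ldots,z_{j-1}'$, we get
\begin{equation}\label{eq:jets}
Y^{(j)}(\tau)=\sum_{i\le j}a_{ji}(r)\,z_i(t)\qquad(0\le j\le n).
\end{equation}
Here the $a_{ji}$ are integer polynomials in $\cos r$ and $\sin r$, with $a_{jj}=\sin^jr$. Substitute the first $n$ of these expressions into $f$. The result $F(z,r)$ is nonzero and involves only $z_0,\ldots,z_{n-1}$. It is homogeneous of degree $m$ in $z$, and a trigonometric polynomial of some degree $D$ in $r$.

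\smallskip\noindent\emph{The Hamiltonians.}
On $\h=(\CC^{n+2})^{\otimes m}\otimes\CC^{2D+1}$ put
\[
\HH_0=\imath\sum_{i=1}^mR_0^{(i)}+\id\otimes\sum_{l=-D}^Dl\,\op{l}{l},\qquad \HH_1=\imath\sum_{i=1}^mR_1^{(i)},
\]
where the superscript indicates the tensor factor on which a matrix acts. For $z\ne0$, let $[z,r]$ be the normalization of
\[
z^{\otimes m}\otimes\sum_{l=-D}^D\e^{\imath lr}\ket{l}.
\]
If $z(t)$ solves Eq.~\eqref{eq:chain}, then $[z(t),r_0-t]$ solves Eq.~\eqref{eq:schr}. The function $F(z,r)$ is a $\QQ(\imath)$-linear combination of the entries of the displayed vector. So there are a unit vector $g$ of the required form and a constant $c>0$ with
\begin{equation}\label{eq:overlap}
\ip{g}{[z,r]}=c\,\|z\|^{-m}F(z,r).
\end{equation}
Put $z^*=(0,\ldots,0,1)$ and $\varphi=[z^*,0]$. Since $R_0z^*=0$ and $F(z^*,r)=0$ for all $r$, Eq.~\eqref{eq:rest} holds. None of these objects depends on $r_0$ or $k$.

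\smallskip\noindent\emph{The initial states.}
Let $\delta>0$ be a rational number, to be fixed below independently of $k$. Define $z^k$ by $z^k_{n+1}=1$, and by requiring that Eq.~\eqref{eq:jets} at $r=r_0$ give $J_0Y=\delta Ex^k$ and $Y^{(n)}(0)=0$. This is an invertible triangular system over $\QQ$. Put $\psi^k=[z^k,r_0]$.

\smallskip\noindent\emph{Proof of (1).}
Multiply the run of Lemma~\ref{lem:rules}(1) by $\delta$, and let $Y$ be the corresponding solution from Lemma~\ref{lem:solutions}(1). Its derivatives of order at most $n+1$ are $O(\delta\gamma^\tau)$. Here and below, the implied constants do not depend on $k$ or $\delta$.

On $[0,r_0)$ define $z_0(t)=Y(\tau)$, and $z_{j+1}=z_j'+z_{j-1}$ for $0\le j<n$. Put $b=z_n'+z_{n-1}$. By Eq.~\eqref{eq:jets}, the functions $z_0,\ldots,z_n$ have the initial values prescribed by $z^k$.

By induction, the $j$th derivative of $z_0$ is $\sin^{-j}r$ times a combination of $Y,\ldots,Y^{(j)}$ whose coefficients are trigonometric polynomials. We also have $1/\sin r\le\e^\tau/\tan(r_0/2)$. Hence $z_0,\ldots,z_n$ and $b$ are all
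\[
O\big(\delta\,\e^{(n+1)\tau}\gamma^\tau\big)=O\big(\delta\,(\e/3)^{(n+1)\tau}\big).
\]
Fix $\delta$ so small that $\sum_{j\le n}z_j^2\le\frac34$ and $|b|\le\frac12$. Define
\[
z_{n+1}=\Big(\|z^k\|^2-\sum_{j\le n}z_j^2\Big)^{1/2}\ge\tfrac12,\qquad u=b/z_{n+1}.
\]
Then $|u|\le1$ and $z_{n+1}(0)=1$. The derivative of $\sum_{j\le n}z_j^2$ is $2z_nb$, so $z_{n+1}'=-uz_n$. Thus $z$ solves Eq.~\eqref{eq:chain} from $z^k$.

We have $F(z,r)=f(J_\tau Y)=0$ on $[0,r_0)$, and $z(t)\to\|z^k\|z^*$ as $t\to r_0$. So $\psi_u(r_0)=\varphi$. Put $u=0$ from then on, and use Eq.~\eqref{eq:rest}.

\smallskip\noindent\emph{Proof of (2).}
Suppose that the integral tends to zero along a sequence of controls. Whatever the control, Eq.~\eqref{eq:chain} makes $z_0,\ldots,z_{n-1}$ bounded by $\|z^k\|$ and Lipschitz with constant $2\|z^k\|$. So along a subsequence they converge uniformly on $[0,r_0]$.

The limits are Lipschitz and satisfy the equations for $z_0',\ldots,z_{n-2}'$. Hence Eq.~\eqref{eq:jets} holds for them when $j\le n-1$. By Eq.~\eqref{eq:overlap}, they also satisfy $F(z,r)=0$ on $[0,r_0]$. The resulting function $Y$ is therefore a bounded solution with $J_0Y=\delta Ex^k$. Lemma~\ref{lem:solutions}(2), applied to $Y/\delta$, gives a bounded run from $x^k$. By Lemma~\ref{lem:rules}(2), the machine diverges on $k$.

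\smallskip\noindent\emph{Proof of (3).}
For $u=0$ the function $Y$ is bounded and analytic. If it were a solution, Lemma~\ref{lem:solutions}(2) would make it a nonconstant polynomial on $[0,1]$, and hence everywhere. This contradicts boundedness.
\end{proof}

\subsection{Undecidability}

\begin{thm}\label{thm:main}
Deciding whether $\Prob^{\min}(\Diamond^{\le T}\Phi)=0$ in a quantum CTMDP is $\Pi^0_1$-complete. It remains so for the formula $\Diamond^{\le1}\err$ and one fixed quantum CTMDP over $\QQ(\imath)$ with two classical states, two actions and one jump operator, when the input is a pure initial ID over $\QQ(\imath)$. In particular, checking the CSL formula $\mathcal{P}_{>0}(\Diamond^{\le1}\err)$ on this model is undecidable.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:approx}, the condition $\Prob^{\min}>0$ is computably enumerable. Since the minimum is attained, it is equivalent to the CSL formula with threshold zero.

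For hardness, apply Proposition~\ref{prop:dark} to $\fM_{\mathrm{U}}$ with any fixed admissible $r_0$. Take the model $\mathfrak{Q}(\HH_0,\HH_1,g)$ of Example~\ref{ex1}, with the initial ID $\op{\run}{\run}\otimes\op{\psi^k}{\psi^k}$.

If the machine diverges on $k$, take the control from Proposition~\ref{prop:dark}(1). Then $\chi=\psi_u$ solves Eq.~\eqref{eq:nojump}, and the probability is zero.

Conversely, let a scheduler have probability $p$. Eqs.~\eqref{eq:duhamel} and~\eqref{eq:nojump} give $\|\chi-\psi_u\|\le\frac12\sqrt p$ on $[0,1]$. By the triangle inequality in $L^2[0,1]$,
\begin{equation}\label{eq:lower}
\int_0^1|\ip{g}{\psi_u}|^2\le\tfrac94\,p .
\end{equation}
If the machine does not diverge on $k$, Proposition~\ref{prop:dark}(2) bounds the left side away from zero. So $\Prob^{\min}>0$.
\end{proof}

The numbers of actions, classical states and jump operators in Theorem~\ref{thm:main} are the least possible. With one action the problem is decidable by~\cite{XMG+25}, and with one classical state or no jump operator it is trivial. Maximization is undecidable as well.

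\begin{cor}\label{cor:max}
Each of the following is undecidable for a fixed quantum CTMDP with two classical states and two actions, with the initial ID as input:
\begin{enumerate}
\item whether the greatest probability of the path formula $\run\ \mathrm{U}^{(1,2]}\,\run$ is $1$;
\item whether $\Prob^{\max}(\Diamond^{\le1}\err)\ge1-1/\e$.
\end{enumerate}
\end{cor}
\begin{proof}
In the model of Theorem~\ref{thm:main}, the formula in (1) says that no jump occurs by time $1$. So it is the complement of $\Diamond^{\le1}\err$.

For (2), replace $\op{g}{g}$ by $\id-\op{g}{g}$ in the jump operator. Then $\tilde\chi=\e^{t/2}\chi$ solves the differential equation in~\eqref{eq:nojump} with the sign of its last term reversed. The probability of an error is $1-(1+p)/\e$, where $p=\int_0^1|\ip{g}{\tilde\chi}|^2$. Eq.~\eqref{eq:lower} holds for this $p$ by the same argument. So the infimum of $p$ is zero exactly when the machine diverges on $k$.
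\end{proof}

\begin{cor}\label{cor:scheduler}
There are a quantum CTMDP with two classical states, two actions and one jump operator, and an initial ID, all over $\QQ(\imath)$, such that $\Prob^{\min}(\Diamond^{\le1}\err)=0$ but every computable scheduler gives a positive probability.
\end{cor}
\begin{proof}
Use the same construction with $\fM_{\mathrm{K}}$ and $k=0$. The least probability is zero because the machine diverges on $0$.

Suppose that a computable scheduler attains it. Then $\chi=\psi_u$ is orthogonal to $g$, so the function $Y$ of Proposition~\ref{prop:dark} is a bounded solution. By Lemma~\ref{lem:solutions}(2), $J_jY=\delta Ex_j$ for a bounded run $(x_j)$ from $x^0$.

The estimate~\eqref{eq:relax} applies equally to Eq.~\eqref{eq:chain}, so $z(t)$ is a computable function. By Eq.~\eqref{eq:jets}, we can approximate each $x_j$ to any precision, and thus find its only nonzero block. By Lemma~\ref{lem:rules}(2), this computes the instructions of an infinite computation of $\fM_{\mathrm{K}}$, which is impossible.
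\end{proof}

\para{Complexity}
Lemma~\ref{lem:approx} and Theorem~\ref{thm:main} are compatible because the positive values of $\Prob^{\min}$ can be extremely small. They have no positive lower bound computable from the input, since such a bound would turn the approximation into a decision procedure.

\section{Minimal Transfer Time in Closed Systems}\label{S5}

Fix a pair of Hamiltonians and a target state. For an amplitude bound $U\in[1,\infty]$ and an initial state $\psi$, there are two usual notions of minimal time.
\begin{itemize}
\item $T^{\mathrm{ex}}_U(\psi)$ is the infimum of the times at which some control with $|u|\le U$ steers $\psi$ exactly to the target, up to a phase.
\item $T^{\mathrm{lim}}_U(\psi)$ is the infimum of the $T$ for which such controls, of duration at most $T$, come arbitrarily close to doing so (cf.~\cite{KBG01}).
\end{itemize}
All these quantities lie between $T^{\mathrm{lim}}_\infty$ and $T^{\mathrm{ex}}_1$. They are finite if the pair is controllable.

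We start from the data of Proposition~\ref{prop:dark} for the machine $\fM_{\mathrm{U}}$. Let $\K$ be the least subspace that contains $g$ and is invariant under $\HH_0$ and $\HH_1$. The projector onto $\K$ commutes with both Hamiltonians and preserves overlaps with $g$. By part~(3) of the proposition, it annihilates no $\psi^k$. By part~(1), applied to any $k$ on which the machine diverges, it does not annihilate $\varphi$ either.

We may therefore restrict to $\K$, and replace $\psi^k$ and $\varphi$ by their normalized projections. Eq.~\eqref{eq:rest} and parts~(1) and~(2) remain true. In an orthonormal basis obtained by the Gram--Schmidt process, all entries are algebraic.

We now add an alarm qubit and two extra levels $\ket{*_0},\ket{*_1}$. The extra levels serve only to make the system controllable. Let $\XX=\op01+\op10$, and take an integer $\nu>3\|\HH_1\|$. On $(\K\otimes\CC^2)\oplus\CC\ket{*_0}\oplus\CC\ket{*_1}$ define
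\begin{equation}\label{eq:closed}
\begin{aligned}
\mathbf{W}&=\op{*_0}{g,0}+\op{*_1}{g,1}+\op{*_1}{*_0},\\
\VV&=\op{g}{g}\otimes\XX+\tfrac12(\mathbf{W}+\mathbf{W}^\dag),\\
\hat\HH_0&=\HH_0\otimes\id+\VV,\\
\hat\HH_1&=\HH_1\otimes\id+\nu\op{*_0}{*_0}+3\nu\op{*_1}{*_1}.
\end{aligned}
\end{equation}
Operators on $\K\otimes\CC^2$ are extended by zero. We prove controllability by separating transition frequencies, which is a standard technique~\cite{Alt02}.

\begin{lem}\label{lem:controllable}
The pair $(\hat\HH_0,\hat\HH_1)$ is controllable.
\end{lem}
\begin{proof}
Let $\mathfrak g$ be the complex Lie algebra generated by the pair. It is closed under adjoints, and it suffices to show that it contains all traceless matrices.

The map $[\hat\HH_1,\cdot\,]$ is diagonalizable and preserves $\mathfrak g$. So $\mathfrak g$ contains the component of $\hat\HH_0$ belonging to any set of eigenvalues of this map. Put $\HH'=\HH_0\otimes\id+\op{g}{g}\otimes\XX$. The operators
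\[
\HH',\qquad\op{*_0}{g,0},\qquad\op{*_1}{*_0},\qquad\op{*_1}{g,1}
\]
involve only eigenvalues in
\[
(-\tfrac23\nu,\tfrac23\nu),\qquad(\tfrac23\nu,\tfrac43\nu),\qquad\{2\nu\},\qquad(\tfrac83\nu,\tfrac{10}3\nu),
\]
respectively. The adjoints of the last three involve the opposite eigenvalues. These seven sets are disjoint, so all seven operators lie in $\mathfrak g$.

Let $\mathcal U$ be the space of vectors $v\in\K\otimes\CC^2$ with $\op{v}{*_0}\in\mathfrak g$. It contains $\ket{g,0}$. It also contains $\ket{g,1}$, since
\[
\big[\op{g,1}{*_1},\op{*_1}{*_0}\big]=\op{g,1}{*_0}.
\]
Commutators with $\HH'$ and $\hat\HH_1$ show that $\mathcal U$ is invariant under $\HH'$ and $\HH_1\otimes\id$. It contains the range of $\op{g}{g}\otimes\XX$, so it is invariant under $\HH_0\otimes\id$ too. By the definition of $\K$, we get $\mathcal U=\K\otimes\CC^2$.

Thus $\mathfrak g$ contains $\op{v}{*_0}$ and its adjoint for every $v$ orthogonal to $\ket{*_0}$. These operators generate all traceless matrices.
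\end{proof}

The next lemma says that any overlap with $g$ leaves a trace in the alarm qubit. No control, however strong, can erase that trace within one unit of time.

\begin{lem}\label{lem:alarm}
Let $u$ be any control, let $\psi_u$ solve Eq.~\eqref{eq:schr} on $\K$, and put $\beta(t)=|\ip{g}{\psi_u(t)}|$. Let $\Psi$ evolve under $\hat\HH_0+u\hat\HH_1$ from $\psi_u(0)\otimes\ket0$. Write $\Phi_b=\psi_u\otimes\ket b$ for $b=0,1$. Then, for $T\le1$,
\[
\|\Psi(T)-\Phi_0(T)\|\le\frac{\sqrt5}2\int_0^T\beta,\qquad
|\ip{\Phi_1(T)}{\Psi(T)}|\ge\frac38\int_0^T\beta^2 .
\]
\end{lem}
\begin{proof}
Both $\Phi_0$ and $\Phi_1$ evolve under $\hat\HH_0-\VV+u\hat\HH_1$. From Eq.~\eqref{eq:closed} we have
\[
\VV\Phi_b=\ip{g}{\psi_u}\big(\ket{g,1-b}+\tfrac12\ket{*_b}\big).
\]
So $\|\VV\Phi_b\|=\frac{\sqrt5}2\beta$ and $\bra{\Phi_1}\VV\ket{\Phi_0}=\beta^2$. The first estimate follows from Eq.~\eqref{eq:duhamel}.

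For the second, note that $\ip{\Phi_1(0)}{\Psi(0)}=0$ and
\[
\imath\frac{d}{dt}\ip{\Phi_1}{\Psi}=\bra{\Phi_1}\VV\ket{\Psi}=\beta^2+\bra{\Phi_1}\VV\ket{\Psi-\Phi_0}.
\]
By the first estimate, the last term has modulus at most $\frac54\beta(t)\int_0^t\beta$. Integrating, and then applying the Cauchy--Schwarz inequality, we obtain
\[
|\ip{\Phi_1(T)}{\Psi(T)}|\ge\int_0^T\beta^2-\frac58\Big(\int_0^T\beta\Big)^2\ge\Big(1-\frac{5T}8\Big)\int_0^T\beta^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:time}
There are a controllable pair $(\hat\HH_0,\hat\HH_1)$ and a target state, all with algebraic entries, with the following property. For every $\varepsilon>0$ there is a computable sequence of algebraic unit vectors $\Psi^k$ such that
\[
T^{\mathrm{ex}}_1(\Psi^k)\le\varepsilon\quad\text{if $\fM_{\mathrm{U}}$ diverges on $k$},\qquad
T^{\mathrm{lim}}_\infty(\Psi^k)\ge1\quad\text{otherwise}.
\]
Consequently, for every $U\in[1,\infty]$, no algorithm approximates $T^{\mathrm{ex}}_U$ or $T^{\mathrm{lim}}_U$ on all algebraic initial states within a constant factor, or within additive error $1/3$.
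\end{thm}
\begin{proof}
Take the pair~\eqref{eq:closed}, which is controllable by Lemma~\ref{lem:controllable}, and the target $\varphi\otimes\ket0$. Choose an admissible $r_0\le\varepsilon$, and put $\Psi^k=\psi^k\otimes\ket0$.

If the machine diverges on $k$, the control of Proposition~\ref{prop:dark}(1) has $\beta\equiv0$. By Lemma~\ref{lem:alarm}, it reaches the target at time $r_0$.

Suppose that the machine does not diverge on $k$. Let a control bring $\Psi(T)$ within distance $\eta$ of the target, up to a phase, at some time $T\le1$. The target is orthogonal to $\Phi_1(T)$, so Lemma~\ref{lem:alarm} gives $\int_0^T\beta^2\le\frac83\eta$. The first estimate of that lemma then puts $\psi_u(T)$ within $\eta+2\sqrt\eta$ of $\varphi$, up to a phase.

Extend the control by zero on $(T,1]$. By Eq.~\eqref{eq:rest}, we have $\beta\le\eta+2\sqrt\eta$ there. Hence
\[
\int_0^1\beta^2\le\tfrac83\eta+(\eta+2\sqrt\eta)^2 .
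\]
By Proposition~\ref{prop:dark}(2), the left side has a positive lower bound independent of $u$ and $T$. So $\eta$ has one too, and $T^{\mathrm{lim}}_\infty(\Psi^k)\ge1$.

An approximation within a factor $C$ would separate the two cases when $\varepsilon<1/C^2$. An approximation within additive error $1/3$ would separate them when $\varepsilon<1/3$. Either would decide whether $\fM_{\mathrm{U}}$ diverges on $k$.
\end{proof}

\section{Concluding Remarks}\label{S6}

The decidability of CSL over quantum CTMCs does not extend to quantum CTMDPs. It fails for time-bounded reachability with threshold zero, in a model with two classical states and two actions. Optimal probabilities can be approximated, and nearly optimal schedulers can be found, but an exactly optimal scheduler may have to be uncomputable. The same construction shows that minimal times of perfect state transfer cannot be approximated, even in one fixed controllable closed system.

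Our results have two limitations. First, they concern exact thresholds and perfect transfer, and they do not obstruct verification up to a fixed tolerance in probability or fidelity. Second, the dimension is a very large constant, which we have not tried to reduce. It would be useful to know whether the threshold-zero problem is decidable for qubits and qutrits, where Example~\ref{ex1} already shows nonclassical behaviour. We also leave open whether Theorem~\ref{thm:time} holds for the synthesis of a given gate. Our proof controls the evolution of a single vector, and gives no algebraic description of the whole propagator.

\end{document}
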